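# Minimax Discrete Approximation of Moment Ambiguity Sets without Slater Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moment ambiguity set is commonly discretized by keeping the distributions that are supported on $N$ scenarios and satisfy the moment conditions exactly. Available bounds for the resulting Wasserstein error contain a Slater or Hoffman constant, which can be arbitrarily large. We show that no such constant is needed when the scenarios are adapted to the ambiguity set. Consider all nonempty ambiguity sets on Borel subsets of $\mathbb R^d$ that are defined by a convex constraint on $q$ moments and whose members have second moment at most one. For arbitrary moment functions, the minimax error has exact order $N^{-2/(2d+q-1)}$. For polynomials of degree at most $k$ and $q>d$, it has exact order
$$\min\big\{N^{-1/d}+k^2N^{-2/d},\ N^{-2/(2d+q-1)}\big\}.$$
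Both statements hold for $N\ge N_0(d,q)$, with constants depending only on $d$ and $q$. For polynomials we also prove the upper bound $c(N^{-1/d}+qk^2N^{-2/d})$ with an absolute constant $c$, for all $d$ and $q$, once $N^{2/d}\ge cqk^2$. The proofs combine an error bound in a norm generated by the ambiguity set with a construction of positive approximation operators on arbitrary finite sets.

**AMS subject classifications:** 90C15, 90C31, 90C47, 41A36

**Key words:** Distributionally robust optimization, discrete approximation, moment conditions, minimax error, Hoffman constant, positive operator.

## 1. Introduction

Distributionally robust optimization (DRO) evaluates a decision by its worst expected cost over an ambiguity set of distributions. A standard choice, popularized by Delage and Ye [6], is the moment type ambiguity set
$$\mathcal P:=\big\{P\in\mathscr P(\Xi):\ \mathbb E_P|\psi|<\infty,\ \mathbb E_P\psi\in\mathcal K\big\}.\tag{1.1}$$
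Here $\Xi\subseteq\mathbb R^d$ and $\psi:\Xi\to\mathbb R^q$ are Borel, and $\mathcal K\subseteq\mathbb R^q$ is convex. This covers equality, inequality and semidefinite conditions.

When no tractable dual reformulation is available, one selects a finite set $S\subseteq\Xi$ of scenarios and replaces $\mathcal P$ by $\mathcal P_S:=\mathcal P\cap\mathscr P(S)$; see [13, 14]. The basic question is how many scenarios are needed. Moving mass to the nearest scenario violates the moment conditions, so the answer depends on the cost of restoring them.

Liu, Pichler and Xu [10, Theorem 12] bound the Wasserstein distance from $\mathcal P$ to $\mathcal P_S$ by a multiple of the fill distance of $S$. They assume a compact support, Lipschitz moment functions and the Slater condition, and their constant grows like the Lipschitz modulus divided by the Slater margin. Chen, Sun and Xu [4] allow equality conditions, and Lei and Mehrotra [9] treat chance constrained models. The constants again depend on the particular moment system. In related work, Tanaka and Toda [18] discretize a single distribution with exact moments, and Aigner *et al.* [1] aggregate probabilities without requiring the reduced distributions to lie in $\mathcal P$.

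Liu, Yuan and Zhang [11] set out to remove all regularity conditions from this theory. Their estimate involves the Hoffman constant of the discretized system, which they state to be nonincreasing under refinement. Example 3.1 below shows that this constant can diverge, and that no grid chosen independently of the moment system has a uniform guarantee. We show that their goal can be reached with scenarios that depend on $\mathcal P$ but not on the objective function. Our contributions are as follows, with $\mathcal P$ scaled to have second moments at most one.

- For polynomial moment functions of degree at most $k$, some $N$ scenarios give error at most $c(N^{-1/d}+qk^2N^{-2/d})$ whenever $N^{2/d}\ge cqk^2$ (Theorem 3.3). The constant $c$ is absolute, and the support may be irregular or unbounded. The term $N^{-1/d}$ is unavoidable even without moment conditions. The theorem extends to piecewise polynomial and semialgebraic moment functions, with a dependence on their description complexity.

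- We determine the minimax error for $N\ge N_0(d,q)$, up to factors depending only on $d$ and $q$ (Theorem 3.5).

  1. For arbitrary moment functions it is $N^{-2/(2d+q-1)}$. Each condition after the first thus costs half a dimension.
  2. For polynomials of degree at most $k$ and $q>d$, there are three regimes. The error follows the same slow rate until $N\approx k^{d(2d+q-1)/(d+q-1)}$. It is then $k^2N^{-2/d}$ until $N\approx k^{2d}$, and $N^{-1/d}$ afterwards.

- The scenarios of Theorem 3.3 serve all Lipschitz objectives simultaneously. For polynomial moments on a bounded support, they give the faster rate $qk^2N^{-2/d}$ for convex piecewise linear objectives and for objectives with Lipschitz gradient (Theorem 4.1).

The main tool, Theorem 3.2, may be of separate interest. On any finite subset of $\mathbb R^d$ it gives a positive operator with $O(m^d)$ nodes that reproduces polynomials of degree $l$ with relative error $O(l^2/m^2)$.

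Our upper bounds are existence results. The constants are large, and we make no claim about the cost of computing the scenarios. We do not determine the full dependence on $k$ when $2\le q\le d$, nor the best power of $q$ in Theorem 3.3.

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\delta_y$ for a Dirac mass, and $\mathscr P(S)$ for the probability measures on $S$. The space of polynomials in $\xi\in\mathbb R^d$ of degree at most $l$ is $\mathrm{Pol}_l$, restricted to a subset when the context requires. For function spaces $U$ and $U'$, $UU'$ is the span of all products, and $U^j$ is defined accordingly, with $U^0$ the constants.

## 2. Metrics and finite models

**Definition 2.1.** Let $\mathscr G$ be the set of 1-Lipschitz functions $f:\mathbb R^d\to\mathbb R$ with $f(0)=0$. The Wasserstein metric is
$$\mathsf{dl}_{\rm W}(P,Q):=\sup_{f\in\mathscr G}\,(\mathbb E_Pf-\mathbb E_Qf).$$
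The associated Hausdorff distance is $\mathbb H_{\rm W}$, with $\mathbb H_{\rm W}(\emptyset,\mathcal P):=\infty$.

**Definition 2.2.** For a nonempty set (1.1), let
$$\sigma(\mathcal P)^2:=\inf_{a\in\mathbb R^d}\sup_{P\in\mathcal P}\mathbb E_P|\xi-a|^2,\qquad e_N(\mathcal P):=\inf_{S\subseteq\Xi,\ |S|\le N}\mathbb H_{\rm W}(\mathcal P_S,\mathcal P).$$
We call $\mathcal P$ *admissible* if $0<\sigma(\mathcal P)<\infty$. The *minimax error* $\mathcal E_N(d,q,k)$ is the supremum of $e_N(\mathcal P)/\sigma(\mathcal P)$ over all admissible sets whose $q$ moment functions lie in $\mathrm{Pol}_k$. We write $k=\infty$ when all Borel moment functions are allowed.

If $\sigma(\mathcal P)=0$, then $\mathcal P$ is a single Dirac mass. For an admissible set, the infimum defining $\sigma(\mathcal P)$ is attained by continuity and coercivity. After translation and scaling we may therefore assume that $\sigma(\mathcal P)=1$, with minimizer $a=0$. We then call $\mathcal P$ *normalized*.

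**Lemma 2.1.** *Suppose $\mathcal P$ is normalized and $\gamma>0$. Then there are finitely many finitely supported $P_i\in\mathcal P$ such that every $P\in\mathcal P$ is within distance $\gamma$ of some $P_i$.*

*Proof.* Put $R=8/\gamma$ and partition $\{\xi\in\Xi:|\xi|\le R\}$ into finitely many Borel cells $\Xi_j$ of diameter at most $1/R$. Since $\mathbb E_P[|\xi|\mathbf 1_{|\xi|>R}]\le1/R$, all $P,Q\in\mathcal P$ satisfy
$$\mathsf{dl}_{\rm W}(P,Q)\le\frac4R+R\sum_j|P(\Xi_j)-Q(\Xi_j)|.$$
The vectors of cell masses form a bounded set, which has a finite $\gamma/(2R)$-net in the 1-norm. By Richter's theorem [15], the expectations of finitely many integrable functions are reproduced by a finitely supported probability measure. Applied to $\psi$ and the cell indicators, it realizes each point of the net by a finitely supported member of $\mathcal P$. □

Let $\Omega$ be the union of the supports of the $P_i$, and let $\mathcal K'$ be the convex hull of the vectors $\mathbb E_{P_i}\psi$. We call the polytope
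$$\mathcal P':=\{P\in\mathscr P(\Omega):\mathbb E_P\psi\in\mathcal K'\}\subseteq\mathcal P$$
a *finite model of accuracy $\gamma$*. For $S\subseteq\Omega$,
$$\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)\le\mathbb H_{\rm W}(\mathcal P'_S,\mathcal P')+\gamma.\tag{2.1}$$
None of our error bounds will depend on $|\Omega|$. In $\mathbb R^\Omega$ define
$$\|g\|:=\max_{P\in\mathcal P'}\mathbb E_P|g|,\qquad V:=\mathrm{span}\{1,\psi_1,\dots,\psi_q\},\qquad\rho:=1+|\xi|^2.$$
Every point of $\Omega$ is charged by some $P_i$, so $\|\cdot\|$ is a norm. Moreover, $\|\rho\|\le2$ and $\|f\|\le1$ for $f\in\mathscr G$.

**Lemma 2.2.** *Let $\emptyset\ne S\subseteq\Omega$, $f\in\mathbb R^\Omega$ and $t\in\mathbb R$. Suppose no $Q\in\mathcal P'_S$ has $\mathbb E_Qf\ge t$. Then some $p\in V$ satisfies $p\ge f$ on $S$ and $\mathbb E_Pp\le t$ for all $P\in\mathcal P'$.*

*Proof.* The convex hull of the points $(\psi(y),f(y))$, $y\in S$, does not meet $\mathcal K'\times[t,\infty)$. Strict separation gives $\lambda\in\mathbb R^q$ and $\alpha\ge0$ with
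$$\lambda^T\psi(y)+\alpha f(y)<\min_{u\in\mathcal K'}\lambda^Tu+\alpha t,\qquad y\in S.$$
These finitely many inequalities survive a small increase of $\alpha$, so we may assume $\alpha>0$. Take $p=t+(\min_{u\in\mathcal K'}\lambda^Tu-\lambda^T\psi)/\alpha$. □

The next lemma replaces the Slater condition. Bounding an envelope by the dimension in this way is familiar from sensitivity sampling [8].

**Lemma 2.3.** *There is $w\in V$ such that*
$$w\ge\rho,\qquad\|w\|\le q+4,\qquad|p|\le\|p\|\,w\quad\text{for all }p\in V.\tag{2.2}$$

*Proof.* By Auerbach's lemma, $V$ has a basis $(p_i)$ of at most $q+1$ unit vectors in which every $p\in V$ has coefficients bounded by $\|p\|$. The function $f=\rho+\sum_i|p_i|$ has norm at most $q+3$. Apply Lemma 2.2 with $S=\Omega$ and $t=q+4$. □

## 3. Discrete approximation of the ambiguity sets

### 3.1. An error bound without regularity conditions

We first explain why the scenarios must depend on the moment system.

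**Example 3.1.** Let $\Xi=[0,1]$, $\psi(\xi)=\xi(\xi-a)^2$ with $a\in(1/2,1)$, and $\mathcal K=\{0\}$. Then $\mathcal P=\mathscr P(\{0,a\})$. If $0\in S$ and $a\notin S$, then $\mathcal P_S=\{\delta_0\}$ and $\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)=a$. For irrational $a$, the constant in [11, Theorem 3.2] must therefore diverge along the dyadic grids. Also, for small $t>0$ the measure $\delta_{a+t}$ has distance $t$ from $\mathcal P$ and residual at most $t^2$. Hence the linear error bound in [11, Theorem 3.3] fails without further assumptions.

By a *kernel on $S\subseteq\Omega$* we mean an operator on $\mathbb R^\Omega$ of the form $Tg(y)=\sum_{z\in S}T(y,z)g(z)$ with $T(y,z)\ge0$. It is *Markov* if $T1=1$. The next theorem shows that approximate reproduction of $V$ in the norm $\|\cdot\|$ implies exact feasibility.

**Theorem 3.1.** *Suppose (a) $\mathcal P'$ is a finite model of accuracy $\gamma$, and (b) $T$ is a kernel on $S$ with $\|Tp-p\|\le\eta\|p\|$ for all $p\in V$, where $\eta\le1/4$. Then $\mathcal P'_S\ne\emptyset$, and for every $f\in\mathbb R^\Omega$,*
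$$\max_{P\in\mathcal P'}\mathbb E_Pf-\max_{Q\in\mathcal P'_S}\mathbb E_Qf\le2\|(f-Tf)_+\|+6\eta\|f\|.\tag{3.1}$$
*Consequently,*
$$\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)\le2\sup_{f\in\mathscr G}\|Tf-f\|+6\eta+\gamma.\tag{3.2}$$

*Proof.* Since $\|T1-1\|<1$, the set $S$ is nonempty. Let $v=\max_{P\in\mathcal P'}\mathbb E_Pf$ and $t<v$, and suppose no $Q\in\mathcal P'_S$ has $\mathbb E_Qf\ge t$. Take $p$ from Lemma 2.2 and put
$$r:=(f-Tf)_++|Tp-p|.$$
Since $Tp\ge Tf$, we have $p-f+r\ge0$ on all of $\Omega$. Integrating against a maximizer for $v$ gives $v-t\le\|r\|$.

The same inequality controls the size of $p$. Indeed, $|p|\le(p-f+r)+|f|+r$, and $\mathbb E_Pp\le t\le\|f\|$ for $P\in\mathcal P'$. Thus $\|p\|\le3\|f\|+2\|r\|$, and
$$\|r\|\le\|(f-Tf)_+\|+3\eta\|f\|+2\eta\|r\|.$$
As $\eta\le1/4$, the number $v-t$ is at most the right side of (3.1). This proves both nonemptiness and (3.1).

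The restrictions of $\mathscr G$ to $\Omega$ form a compact convex set. By the minimax theorem, for $P\in\mathcal P'$,
$$\min_{Q\in\mathcal P'_S}\mathsf{dl}_{\rm W}(P,Q)=\max_{f\in\mathscr G}\Big(\mathbb E_Pf-\max_{Q\in\mathcal P'_S}\mathbb E_Qf\Big).$$
Now (3.2) follows from (3.1) and (2.1). □

### 3.2. Positive operators on arbitrary finite sets

In this subsection $\Omega$ is any nonempty finite subset of $\mathbb R^d$. We begin with a known weak form of Macaulay's growth theorem [12] and include its short proof.

**Lemma 3.1.** *For $Y\subseteq\Omega$, the ratio $\dim(\mathrm{Pol}_l|_Y)\big/\binom{l+d}d$ is nonincreasing in $l$.*

*Proof.* Fix a graded monomial order. Call a monomial standard if, on $Y$, it is not a linear combination of smaller monomials. The standard monomials of degree at most $l$ form a basis of $\mathrm{Pol}_l|_Y$, and their divisors are standard.

Let $M_l$ be the set of nonnegative integer vectors $(\alpha_0,\dots,\alpha_d)$ with sum $l$ for which $\xi_1^{\alpha_1}\cdots\xi_d^{\alpha_d}$ is standard. Lowering a positive entry of $\beta\in M_{l+1}$ by one gives an element of $M_l$. Hence
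$$(l+1)|M_{l+1}|=\sum_{\beta\in M_{l+1}}\sum_{i=0}^d\beta_i\le\sum_{\alpha\in M_l}\sum_{i=0}^d(\alpha_i+1)=(l+d+1)|M_l|.\qquad\square$$

For a subspace $U\subseteq\mathbb R^\Omega$ and nonnegative weights $\mu$ such that $\|u\|_\mu^2:=\sum_y\mu_yu(y)^2$ is positive definite on $U$, put
$$K^U_\mu(y):=\max\{u(y)^2:u\in U,\ \|u\|_\mu\le1\}.$$
This is the sum of the squares of an orthonormal basis, so $\sum_y\mu_yK^U_\mu(y)=\dim U$. The next proof adapts the determinant argument of Kiefer and Wolfowitz [7] to a pair of spaces.

**Lemma 3.2.** *Suppose $U\subseteq U'\subseteq\mathbb R^\Omega$ satisfy $\dim U'|_Y<\theta\dim U|_Y$ for every nonempty $Y\subseteq\Omega$. Then there are positive weights $\mu$ with $K^{U'}_\mu\le\theta K^U_\mu$ on $\Omega$.*

*Proof.* Let $G_U(\mu)$ and $G_{U'}(\mu)$ be the Gram matrices of fixed bases. Let $M=|\Omega|$ and $R>1$, and let $\mu$ maximize
$$\Phi(\mu):=\log\det G_{U'}(\mu)-\theta\log\det G_U(\mu)$$
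over $[1,R^M]^\Omega$. We have $\partial\Phi/\partial\mu_y=K^{U'}_\mu(y)-\theta K^U_\mu(y)$. It therefore suffices to show that, for large $R$, no weight equals $R^M$.

Suppose one does. List the weights in decreasing order and append the number 1. One of the $M$ consecutive ratios is at least $R$. So there is a nonempty $Y\subseteq\Omega$ with $\mu_y>1$ on $Y$ and $\mu_y\ge R\mu_z$ for all $y\in Y$, $z\notin Y$. By optimality, $\partial\Phi/\partial\mu_y\ge0$ on $Y$.

Each function in $U|_Y$ has an extension $u\in U$ with $\sum_{z\notin Y}u(z)^2\le c_0\sum_{y\in Y}u(y)^2$. As there are finitely many subsets $Y$, we can take $c_0$ to depend only on $U$. This extension satisfies $\|u\|_\mu^2\le(1+c_0/R)\sum_{y\in Y}\mu_yu(y)^2$. Therefore, on $Y$,
$$K^U_\mu\ge(1+c_0/R)^{-1}K^{U|_Y}_{\mu|_Y},\qquad K^{U'}_\mu\le K^{U'|_Y}_{\mu|_Y},$$
where the second inequality is immediate from the definition. It follows that
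$$0\le\sum_{y\in Y}\mu_y\frac{\partial\Phi}{\partial\mu_y}\le\dim U'|_Y-\frac{\theta\dim U|_Y}{1+c_0/R}.$$
For large $R$ the right side is negative for every nonempty $Y$, a contradiction. □

We now construct the operator. Squared reproducing kernels are a classical source of positive operators (see [2]), and the identity (3.6) is a form of the IMS localization formula [16]. Lemma 3.2 makes these devices effective without geometric assumptions. The sampling rule is that of [5].

**Theorem 3.2.** *Let $B,m$ be positive integers and $N\ge B(112m)^d$. Suppose*

*(a) $\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ are subspaces of $\mathbb R^\Omega$, $\mathcal A_0$ is the space of constants, and $\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j}$,*

*(b) each $\mathcal A_l$ is contained in a sum of $B$ spaces of the form $\omega\,\mathrm{Pol}_{5l}$ with $\omega\in\mathbb R^\Omega$.*

*Then there is a Markov kernel $T_0$ on a set of at most $N$ points such that*
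$$|T_0g-g|\le5B(l/m)^2\max_\Omega|g|,\qquad g\in\mathcal A_l,\ l\ge1.\tag{3.3}$$
*Moreover, there is $\pi\in\mathscr P(\Omega)$ such that, for every $\alpha\in(0,1)$, a set of $J\ge10N\log(2N/\alpha)$ independent samples from $\pi$ carries such a kernel with probability at least $1-\alpha$.*

*Proof.* *Step 1: the nodes.* Put $n=10dm$ and $U_j=\mathrm{Pol}_n\mathcal A_j$. By (b) and Lemma 3.1, for every nonempty $Y\subseteq\Omega$,
$$\frac{\dim U_{2m}|_Y}{\dim U_0|_Y}\le B\prod_{i=1}^d\frac{n+10m+i}{n+i}\le B(1+1/d)^d<3B.$$
Lemma 3.2 gives positive weights $\mu$ with $K^{U_{2m}}_\mu\le3BK^{U_0}_\mu$. We seek nonnegative weights $\nu$ with small support and
$$\tfrac12\|u\|_\mu^2\le\|u\|_\nu^2\le\tfrac32\|u\|_\mu^2,\qquad u\in U_{2m}.\tag{3.4}$$
The space $U_{2m}U_{2m}\subseteq\mathrm{Pol}_{2n}\mathcal A_{4m}$ has dimension at most
$$B\binom{2n+20m+d}d\le B(41em)^d\le N.$$
Carathéodory's theorem for cones gives $\nu$ on at most $N$ points with the same integrals as $\mu$ on this space. This $\nu$ satisfies (3.4).

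For the random version, let $D=\dim U_{2m}\le N$ and $K=K^{U_{2m}}_\mu$. Draw $y_1,\dots,y_J$ from $\pi_y=\mu_yK(y)/D$, and set $\nu=(D/J)\sum_iK(y_i)^{-1}\delta_{y_i}$. In a $\mu$-orthonormal basis, the Gram matrix of $\nu$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm $D/J$. By the matrix Chernoff inequality [19, Theorem 1.1], its spectrum leaves $[1/2,3/2]$ with probability at most $2De^{-J/(10D)}\le\alpha$.

*Step 2: the kernel.* Let $\nu$ satisfy (3.4). Then $K^{U_{2m}}_\nu\le9BK^{U_0}_\nu$ on $\Omega$, and restriction embeds $U_{2m}$ in $L^2(\nu)$. Let $\Pi_j$ be the orthogonal projection of $L^2(\nu)$ onto $U_j$, and put
$$H:=\Pi_0+\dots+\Pi_{m-1}.$$
Fix $y\in\Omega$, and let $v\in U_{2m}$ represent evaluation at $y$, so that $\langle u,v\rangle_\nu=u(y)$ for $u\in U_{2m}$. Since $\Pi_0H=m\Pi_0$,
$$0<\|v\|_\nu^2=K^{U_{2m}}_\nu(y)\le9B\|\Pi_0v\|_\nu^2\le9Bm^{-2}\|Hv\|_\nu^2.\tag{3.5}$$
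Define $T_0(y,z):=\nu_z\,(Hv)(z)^2/\|Hv\|_\nu^2$. This is a Markov kernel on the support of $\nu$.

*Step 3: the error.* Inequality (3.3) is trivial for $l>m$. Let $l\le m$ and $g\in\mathcal A_l$. The operator $H$ acts as multiplication by $m-j$ on $E_j$, where
$$E_0=U_0,\qquad E_j=U_j\ominus U_{j-1}\quad(0<j<m),\qquad E_m=U_{m-1}^\perp.$$
If $j'>j+l$, then $gE_j\subseteq U_{j'-1}$ is orthogonal to $E_{j'}$. Multiplication by $g$ is self-adjoint, so in the complexified space
$$\varphi(t):=\langle g\,e^{\mathrm itH}v,\ e^{\mathrm itH}v\rangle_\nu$$
is a trigonometric polynomial of degree at most $l$. It is bounded by $\|v\|_\nu^2\max|g|$. Bernstein's inequality gives $|\varphi''(0)|\le l^2\|v\|_\nu^2\max|g|$.

On the other hand, $gH^2v\in U_{2m}$, and hence
$$\langle gH^2v,v\rangle_\nu=g(y)(H^2v)(y)=g(y)\|Hv\|_\nu^2.$$
Consequently,
$$\varphi''(0)=2\langle gHv,Hv\rangle_\nu-2\langle gH^2v,v\rangle_\nu=2\|Hv\|_\nu^2\,\big(T_0g(y)-g(y)\big).\tag{3.6}$$
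Together with (3.5), this proves (3.3). □

### 3.3. Polynomial and semialgebraic moment conditions

**Definition 3.1.** Let $A,k$ be positive integers. The map $\psi$ has *type $(A,k)$* if, for every $j\ge1$, the polynomials of degree at most $j$ in $\psi_1,\dots,\psi_q$ lie in a sum of $A$ spaces $\omega\,\mathrm{Pol}_{kj}$. The functions $\omega:\Xi\to\mathbb R$ are arbitrary and may depend on $j$.

**Example 3.2.** Polynomials of degree at most $k$ have type $(1,k)$. A map that is polynomial of degree at most $k$ on each of $A$ arbitrary Borel pieces has type $(A,k)$.

Suppose next that each $\psi_i$ is the restriction of a semialgebraic function whose graph is described by at most $s$ polynomials $F(\xi,t)$ of degree at most $D$. At each $\xi$, the value $\psi_i(\xi)$ is a root of some $F(\xi,\cdot)\not\equiv0$, since otherwise the graph would contain a vertical segment. Split $\Xi$ into at most $(sD)^q$ pieces according to these polynomials and their degrees $D_i$ in $t$. On one piece, let $a_i(\xi)\ne0$ be the leading coefficients. Multiplication by $a_i$ or by $a_i\psi_i$ maps $\sum_{r<D_i}\psi_i^r\mathrm{Pol}_l$ into $\sum_{r<D_i}\psi_i^r\mathrm{Pol}_{l+D}$. Applying this $j$ times for each $i$ and dividing by $\prod_ia_i^j$ shows that $\psi$ has type $((sD^2)^q,qD)$, whatever the coefficients.

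**Theorem 3.3.** *There is an absolute constant $c$ with the following property. Suppose (a) $\mathcal P$ is admissible, (b) $\psi$ has type $(A,k)$, and (c) $h:=A^{1/2}(A/N)^{1/d}$ satisfies $cqk^2h^2\le1$. Then there is $S\subseteq\Xi$ with $|S|\le N$ and*
$$\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)\le c\,\sigma(\mathcal P)\,\big(h+qk^2h^2\big).\tag{3.7}$$
*There is also a distribution on $\Xi$ such that, for every $\alpha\in(0,1)$, a set $S$ of $\lceil10N\log(2N/\alpha)\rceil$ independent samples satisfies (3.7) with probability at least $1-\alpha$.*

*Proof.* Normalize $\mathcal P$, take a finite model of accuracy $h^2$, and take $w$ from Lemma 2.3. Put
$$m=\lfloor(N/A)^{1/d}/224\rfloor,\qquad\epsilon=\sqrt A/m.$$
For $c$ large, (c) gives $m\ge1$ and $\epsilon\le448h$. Also $2A(112m)^d\le N$.

*Step 1: reproduction of the moments.* Define
$$b:=(\rho/w)^{1/2}\in(0,1],\qquad Z:=\mathrm{Pol}_2/\rho,\qquad R:=(V+\mathrm{Pol}_2)/w,$$
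and $\mathcal A_l:=Z^l(R+\mathbb Rb)^{\lfloor l/k\rfloor}$. Both $Z$ and $R$ contain the constants, so condition (a) of Theorem 3.2 holds. Since $b^2\in R$, for $j=\lfloor l/k\rfloor$ we have
$$\mathcal A_l\subseteq Z^l(R^j+bR^j),\qquad Z^lR^j\subseteq\rho^{-l}w^{-j}V^j\,\mathrm{Pol}_{2l+2j}.$$
As $2l+2j+kj\le5l$, condition (b) of that theorem holds with $B=2A$. Let $T_0$ be the resulting kernel, on either the deterministic or the random set $S$. Then
$$|T_0g-g|\le10\,l^2\epsilon^2\max_\Omega|g|,\qquad g\in\mathcal A_l.\tag{3.8}$$
Set $Tg:=w\,T_0(g/w)$. Since $R\subseteq\mathcal A_k$,
$$|Tp-p|\le10k^2\epsilon^2w\qquad\text{if }p\in V+\mathrm{Pol}_2\text{ and }|p|\le w.\tag{3.9}$$
By (2.2), $T$ satisfies condition (b) of Theorem 3.1 with $\eta:=50qk^2\epsilon^2$. For $c$ large, $\eta\le1/4$.

*Step 2: Lipschitz functions.* Let $f\in\mathscr G$ and $\tilde f=f/\rho$, so that $|\tilde f|\le1/2$. Put
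$$\chi_y(z):=\frac{|y-z|}{\sqrt{\rho(y)\rho(z)}}\le1.$$
If $|y|\le|z|$, then
$$|\tilde f(z)-\tilde f(y)|\le\frac{|z-y|}{\rho(z)}+\frac{2|y||z||z-y|}{\rho(y)\rho(z)}\le3\chi_y(z).$$
By symmetry, $|\tilde f(z)-\tilde f(y)|\le3\chi_y(z)$ for all $y$ and $z$.

Fix $y\in\Omega$. Since $f/w=\tilde fb^2$,
$$\frac{Tf(y)-f(y)}{w(y)}=T_0\big[(\tilde f-\tilde f(y))b^2\big](y)+\tilde f(y)\,\big(T_0[b^2]-b^2\big)(y).$$
The last term is at most $5k^2\epsilon^2$ in absolute value. For the first term we use
$$|\tilde f-\tilde f(y)|\,b^2\le6b(y)^2\chi_y+2(b-b(y))^2.$$
The functions $\chi_y^2\in\mathcal A_1$ and $(b-b(y))^2\in\mathcal A_k$ are bounded by one and vanish at $y$. By (3.8) and Jensen's inequality,
$$T_0\chi_y(y)\le\sqrt{10}\,\epsilon,\qquad T_0\big[(b-b(y))^2\big](y)\le10k^2\epsilon^2.$$
Hence $|Tf-f|\le19\epsilon\rho+25k^2\epsilon^2w$, and so $\|Tf-f\|\le38\epsilon+125qk^2\epsilon^2$. Substituting in (3.2) proves (3.7). □

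**Remark 3.1.** If $\Xi$ is the unit ball, $\psi=0$ and $\mathcal K=\{0\}$, then $\sigma(\mathcal P)=1$ and $\mathcal P$ contains all Dirac masses. Comparing volumes gives
$$\mathcal E_N(d,q,k)\ge N^{-1/d}.\tag{3.10}$$
Thus, once $N^{1/d}\ge cqk^2$, the minimax error for polynomial moments is $N^{-1/d}$ up to an absolute factor.

### 3.4. General moment conditions

Without algebraic structure we use the theorem of Bronshtein and Ivanov [3]. For $n\ge1$, every compact convex subset of the unit ball of $\mathbb R^q$ is within Hausdorff distance $1/n$ of an inscribed polytope with at most $C_qn^{(q-1)/2}$ vertices.

**Theorem 3.4.** *There are $C$ and $N_0$, depending only on $d$ and $q$, such that every admissible $\mathcal P$ satisfies*
$$e_N(\mathcal P)\le C\sigma(\mathcal P)N^{-2/(2d+q-1)},\qquad N\ge N_0.$$

*Proof.* Let $n=2^J$. Normalize $\mathcal P$, take a finite model of accuracy $1/n$, and take $w$ and $(p_i)$ from Lemma 2.3 and its proof. Consider the shells
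$$\Sigma_0=\{|\xi|\le1\},\qquad\Sigma_j=\{2^{j-1}<|\xi|\le2^j\},\quad1\le j\le J.$$
Split $\Omega\cap\Sigma_j$ into at most $C(n2^{-j})^d$ cells of diameter at most $4^j/n$. The points with $|\xi|>n$ form one outer cell. There are at most $Cn^d$ cells in all.

On a cell in $\Sigma_j$, let $\phi$ have the components $p_i/w$ and $4^j/w$. On the outer cell, omit the last component. Since $|p_i|\le w$, and $4^j\le4w$ on $\Sigma_j$, the map $\phi$ is bounded by $C$. Its components lie in $V/w$, which has dimension at most $q+1$ and contains the constants. So its values lie in an affine subspace of dimension at most $q$.

By the Bronshtein–Ivanov and Carathéodory theorems, we can select at most $Cn^{(q-1)/2}$ points in each cell so that every value of $\phi$ on the cell is within $1/n$ of the convex hull of their images. Let $S$ be the union of these points. We obtain a Markov kernel $T_0$ on $S$ that stays within cells and satisfies $|T_0\phi-\phi|\le1/n$.

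Put $Tg=wT_0(g/w)$. Then $Tw=w$ and $|Tp-p|\le(q+1)\|p\|w/n$ for $p\in V$. On $\Sigma_j$ we have $4^j|T1-1|\le w/n$ and $4^jT1\le4w$. Hence, for $f\in\mathscr G$,
$$|Tf-f|\le2^j|T1-1|+4^jn^{-1}T1\le5w/n.$$
On the outer cell $|f|\le w/n$, so $|Tf-f|\le2w/n$.

For $n\ge4(q+1)(q+4)$, Theorem 3.1 gives $\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)\le C/n$ with $|S|\le Cn^{d+(q-1)/2}$. Take the largest $n=2^J$ for which this size bound is at most $N$. □

### 3.5. The minimax error

We now show that Theorems 3.3 and 3.4 are sharp. The symbol $\asymp$ denotes equality up to positive factors depending only on $d$ and $q$.

**Theorem 3.5.** *Let $d,q\ge1$ and $N\ge N_0(d,q)$. Then*

*(i) $\mathcal E_N(d,q,\infty)\asymp N^{-2/(2d+q-1)}$,*

*(ii) if $q>d$, then for every integer $k\ge1$,*
$$\mathcal E_N(d,q,k)\asymp\min\big\{N^{-1/d}+k^2N^{-2/d},\ N^{-2/(2d+q-1)}\big\}.$$

*Proof.* The upper bounds follow from Theorems 3.3 and 3.4. If condition (c) of Theorem 3.3 fails, then $k^2N^{-2/d}>1/(cq)$ and Theorem 3.4 alone suffices.

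For the lower bounds, all constants depend only on $d$ and $q$. Put $r=q-1$ and let $0<\epsilon\le1/64$.

*Step 1: a family of moment systems.* Let $\Xi=[0,1]^d$ and $\mathcal K=\{0\}$. Fix points $a_0,\dots,a_q\in\Xi$ with distinct first coordinates $t_0,\dots,t_q\in[3/4,1]$. Fix a polynomial map $\psi^0$ of degree at most $q$ such that the vectors $\psi^0(a_j)$ are the vertices of a simplex with $0$ in its interior. The polynomial $\chi=\prod_j16(\xi_1-t_j)^2$ is nonnegative, vanishes at each $a_j$, and is at least one where $\xi_1\le1/2$.

For a polynomial map $g:\Xi\to[-2,2]^r$, define $\mathcal P$ by
$$\psi:=\psi^0+\chi\cdot(g,|g|^2).$$
This set is admissible, with $\sigma(\mathcal P)\le\sqrt d$.

Let $y\in[0,1/4]^d$. As $|\psi(y)|\le C$, some $P\in\mathcal P$ is supported on $\{y,a_0,\dots,a_q\}$ and gives $y$ mass at least $1/C$. Put $\lambda=(2g(y),-1)$ and
$$f:=(\epsilon-|\xi-y|)_+-|g(y)|^2\chi-\lambda^T\psi^0.$$
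The function $f$ is $C$-Lipschitz on $\Xi$, and
$$f+\lambda^T\psi=(\epsilon-|\xi-y|)_+-\chi\,|g-g(y)|^2.$$
Hence $\mathbb E_Pf\ge\epsilon/C$. On the other hand, $\mathbb E_Qf\le0$ for all $Q\in\mathcal P_S$ unless $S$ contains a point $z$ with
$$|z-y|<\epsilon,\qquad|g(z)-g(y)|<\sqrt\epsilon.\tag{3.11}$$
So there is $c_0>0$ such that $\mathbb H_{\rm W}(\mathcal P_S,\mathcal P)<c_0\epsilon$ forces $S$ to contain such a point for every $y\in[0,1/4]^d$.

*Step 2: the choice of $g$.* Let $R\ge\epsilon^{-1/2}$ and $s=\min\{r,d\}$. For $j\le s$, let $\omega_j$ be $R$ times the $j$th unit vector. For $s<j\le r$, draw $\omega_j$ uniformly from $[-R,R]^d$. Draw $\theta_1,\dots,\theta_r$ uniformly from $[0,2\pi]$, with all draws independent.

Let $g_j$ be the Taylor polynomial of $\sin(\omega_j^T\xi+\theta_j)$ at $0$ of degree $\lceil6dR\rceil$. Since $|\omega_j^T\xi|\le dR$, its error on $\Xi$ is at most $2^{-R}\le\sqrt\epsilon$. The resulting $\psi$ has degree at most $C_1R$.

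Let $Y$ be the set of $y\in[0,1/4]^d$ for which all phases $\omega_j^Ty+\theta_j$ lie in $[-1,1]+2\pi\mathbb Z$. Then $\mathbb E\,\mathrm{vol}(Y)=4^{-d}\pi^{-r}$. If two points of $Y$ satisfy (3.11) with the same $z$, the corresponding sines differ by at most $4\sqrt\epsilon$. Since $\cos1>1/2$, the difference of the two points belongs to
$$D:=\big\{u\in\mathbb R^d:\ |u|\le2\epsilon,\ \ \mathrm{dist}(\omega_j^Tu,2\pi\mathbb Z)\le8\sqrt\epsilon\ \text{ for }j\le r\big\}.$$
Thus $e_N(\mathcal P)<c_0\epsilon$ implies $\mathrm{vol}(Y)\le N\,\mathrm{vol}(D)$.

For $u\in D$, the vector $(u_1,\dots,u_s)$ lies in a cube of side $16\sqrt\epsilon/R$ centered at a point of $(2\pi/R)\mathbb Z^s$. The cube at the origin contributes at most $C\epsilon^{d-s}(\sqrt\epsilon/R)^s$ to the volume of $D$.

At most $C(R\epsilon)^s$ other cubes are compatible with $|u|\le2\epsilon$, and the corresponding points $u$ have total volume at most $C\epsilon^{d+s/2}$. Each such $u$ has a coordinate with $R|u_i|\ge1$. For $j>s$, conditionally on the other coordinates of $\omega_j$, the number $\omega_j^Tu$ is uniform on an interval of length at least 2. So each of the remaining $r-s$ independent conditions holds with probability at most $C\sqrt\epsilon$.

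Taking expectations, we conclude that some outcome has $e_N(\mathcal P)\ge c_0\epsilon$ whenever
$$C_2N\big(\epsilon^{d-s/2}R^{-s}+\epsilon^{d+r/2}\big)<1.\tag{3.12}$$

*Step 3: the parameters.* For (i), let $\epsilon$ be a small multiple of $N^{-2/(2d+r)}$ and let $R$ be large. Then (3.12) holds. When $r=0$, its two terms coincide.

For (ii) we have $s=d$. Take
$$R=k/C_1,\qquad\epsilon=c_1\min\{k^2N^{-2/d},\ N^{-2/(2d+r)}\},$$
with $c_1\le1/64$ so small that (3.12) holds. If $R\ge\epsilon^{-1/2}$, Step 2 gives $\mathcal E_N(d,q,k)\ge c_0\epsilon/\sqrt d$. Otherwise $\epsilon<C_1^2k^{-2}$. Multiplying this by $\epsilon\le k^2N^{-2/d}$ gives $\epsilon\le C_1N^{-1/d}$, and (3.10) yields $\mathcal E_N(d,q,k)\ge\epsilon/C_1$. In both cases, combining with (3.10) gives $\mathcal E_N(d,q,k)\ge(\epsilon+N^{-1/d})/C$, which proves (ii). □

**Remark 3.2.** The systems in Step 1 are polynomial, live on a cube, and satisfy the Slater type condition $0\in\mathrm{int}\,\mathrm{conv}\,\psi(\Xi)$. Qualitative smoothness and interiority assumptions therefore do not improve (i).

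We close this section by showing that the factor $q$ in Theorem 3.3 cannot be replaced by $q^{o(1)}$ in both the hypothesis and the conclusion.

**Example 3.3.** Let $s$ be a large prime, and identify the field $\mathbb F_s$ with the coordinate unit vectors of $\mathbb R^s$. Let
$$\Xi=\mathbb F_s^3\times\{\zeta\in\mathbb R^s:|\zeta|=1\}\subset\mathbb R^{4s}.$$
Let $\psi$ consist of the indicators of the points of $\mathbb F_s^3$ and their products with the coordinates of $\zeta$. These are $q=s^3(s+1)$ monomials of degree at most four.

Put $\tau=\lceil2\sqrt s\rceil/s$, and let $\mathcal U$ be a maximal $6\sqrt\tau$-separated subset of the sphere. Volume estimates give $(6\sqrt\tau)^{1-s}\le|\mathcal U|\le s^{2s}$. There are at least $s^{2s}$ bivariate polynomials over $\mathbb F_s$ of degree at most $\tau s$, and two of them agree on at most a fraction $\tau$ of $\mathbb F_s^2$. Assign to each $u\in\mathcal U$ the graph $I_u\subset\mathbb F_s^3$ of a different one. Let $P_u$ be uniform on $I_u\times\{u\}$, and let $\mathcal K$ be the convex hull of the vectors $\mathbb E_{P_u}\psi$.

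The function $\mathbf 1_{I_u}|\zeta-u|^2$ lies in the span of $\psi$, so its expectation is at most $4\tau$ throughout $\mathcal P$. If $Q\in\mathcal P_S$ is within $1/2$ of $P_u$, then $Q$ gives $I_u$ mass at least $1/2$. Hence $S$ contains a point with $|\zeta-u|<3\sqrt\tau$. An error below $1/2$ therefore requires $N\ge|\mathcal U|$. This forces $N^{2/d}$ to be at least an absolute multiple of $q^{1/32}$, although $k=4$ and $\sigma(\mathcal P)\le2$.

## 4. Quantitative stability analysis for DRO problems

For a nonempty decision set $X$, consider minimizing over $x\in X$ the functions
$$F(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\qquad F_S(x):=\sup_{P\in\mathcal P_S}\mathbb E_P[f(x,\xi)].$$
Second order rates for suitable grids are known in semi-infinite programming under smoothness and constraint qualifications [17]. Part (ii) below needs no constraint qualification and no regularity of the boundary of $\Xi$.

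**Theorem 4.1.** *Assume the conditions of Theorem 3.3, and let $S$ be the set of at most $N$ points constructed in its proof. Suppose $f(x,\cdot)$ is $L$-Lipschitz on $\Xi$ for every $x\in X$. Then, with an absolute constant $c'$,*

*(i) $0\le F-F_S\le c'L\sigma(\mathcal P)(h+qk^2h^2)$ on $X$,*

*(ii) if in addition $\Xi$ has finite diameter $D$, and there is $\Lambda\ge0$ such that for all $x\in X$ and $y\in\Xi$ some $\zeta$ with $|\zeta|\le L$ satisfies*
$$f(x,\xi)\ge f(x,y)+\zeta^T(\xi-y)-\Lambda|\xi-y|^2,\qquad\xi\in\Xi,\tag{4.1}$$
*then $0\le F-F_S\le c'(LD+\Lambda D^2)\,qk^2h^2$ on $X$.*

*If $x_S$ minimizes $F_S$, the same bounds hold for $\inf_XF-F_S(x_S)$ and for $F(x_S)-\inf_XF$.*

*Proof.* Part (i). This follows from (3.7) and $\mathcal P_S\subseteq\mathcal P$.

Part (ii). Normalize $\mathcal P$. This leaves $LD$ and $\Lambda D^2$ unchanged and gives $D\ge1$. Fix $x$, and subtract a constant from $f=f(x,\cdot)$ so that $|f|\le LD$ on $\Xi$. Put $M=2LD+\Lambda D^2$.

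For $y\in\Omega$, the right side of (4.1) is a polynomial $p\in\mathrm{Pol}_2$ with $|p|\le M\le Mw$ on $\Omega$. By (3.9),
$$Tf(y)\ge Tp(y)\ge f(y)-10k^2\epsilon^2Mw(y).$$
Thus $\|(f-Tf)_+\|\le\eta M$, and (3.1) bounds the error in the finite model by $8\eta M$. Passing from $\mathcal P'$ to $\mathcal P$ adds at most $Lh^2$. Since $\eta=50qk^2\epsilon^2$ and $\epsilon\le448h$, part (ii) follows.

The last assertion follows from $F_S(x_S)\le\inf_XF\le F(x_S)$. □

Two examples relate these estimates to the models of [11].

**Example 4.1.** Let an admissible $\mathcal P$ be defined by any convex constraint on the first and second moments. Then $A=1$, $k=2$ and $q=d(d+3)/2$. Once $N^{1/d}$ exceeds an absolute multiple of $d^2$, the error in part (i) is at most an absolute multiple of $L\sigma(\mathcal P)N^{-1/d}$. This remains true when the covariance is singular or the prescribed moments lie on the boundary of the attainable set.

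A maximum of affine functions with slopes bounded by $L$, as in [11, Section 5], satisfies (4.1) with $\Lambda=0$. On a bounded support, its error is at most an absolute multiple of $LDd^2N^{-2/d}$.

**Example 4.2.** Let $P_0\in\mathcal P$ be finitely supported, let $r>0$, and consider the mixture type set
$$\mathcal Q=\{P\in\mathcal P:\mathsf{dl}_{\rm W}(P,P_0)\le r\}.$$
Put $S'=S\cup\mathrm{supp}\,P_0$. We use the convexity argument of [11, Theorem 3.5]. If $P\in\mathcal Q$ and $Q\in\mathcal P_S$ are at distance $t$, then $(rQ+tP_0)/(r+t)$ belongs to $\mathcal Q\cap\mathscr P(S')$ and is within $2t$ of $P$. Hence
$$\mathbb H_{\rm W}\big(\mathcal Q\cap\mathscr P(S'),\mathcal Q\big)\le2\,\mathbb H_{\rm W}(\mathcal P_S,\mathcal P).$$
The bounds of Theorems 3.3 and 3.4 therefore extend to $\mathcal Q$, uniformly in $r$, after doubling the constant and adding the atoms of $P_0$.

## References

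[1] K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta and K. Sharma, *Scenario reduction for distributionally robust optimization*, arXiv:2503.11484, 2025.

[2] J. Breuer, Y. Last and B. Simon, *The Nevai condition*, Constr. Approx., 32 (2010) 221–254.

[3] E. M. Bronshtein and L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J., 16 (1975) 852–853.

[4] Y. Chen, H. Sun and H. Xu, *Decomposition and discrete approximation methods for solving two-stage distributionally robust optimization problems*, Comput. Optim. Appl., 78 (2021) 205–238.

[5] A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math., 3 (2017) 181–203.

[6] E. Delage and Y. Ye, *Distributionally robust optimization under moment uncertainty with application to data-driven problems*, Oper. Res., 58 (2010) 595–612.

[7] J. Kiefer and J. Wolfowitz, *The equivalence of two extremum problems*, Canad. J. Math., 12 (1960) 363–366.

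[8] M. Langberg and L. J. Schulman, *Universal ε-approximators for integrals*, Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 598–607, 2010.

[9] J. Lei and S. Mehrotra, *Convergence and bound computation for chance constrained distributionally robust models using sample approximation*, arXiv:2408.12018, 2024.

[10] Y. Liu, A. Pichler and H. Xu, *Discrete approximation and quantification in distributionally robust optimization*, Math. Oper. Res., 44 (2019) 19–37.

[11] Y. Liu, X. Yuan and J. Zhang, *Discrete approximation scheme in distributionally robust optimization*, Numer. Math. Theor. Meth. Appl., 2021, doi:10.4208/nmtma.OA-2020-0125.

[12] F. S. Macaulay, *Some properties of enumeration in the theory of modular systems*, Proc. London Math. Soc., 26 (1927) 531–555.

[13] S. Mehrotra and D. Papp, *A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization*, SIAM J. Optim., 24 (2014) 1670–1697.

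[14] G. Ch. Pflug and D. Wozabal, *Ambiguity in portfolio selection*, Quant. Finance, 7 (2007) 435–442.

[15] H. Richter, *Parameterfreie Abschätzung und Realisierung von Erwartungswerten*, Blätter der DGVFM, 3 (1957) 147–162.

[16] B. Simon, *Semiclassical analysis of low lying eigenvalues, I*, Ann. Inst. H. Poincaré Sect. A, 38 (1983) 295–308.

[17] G. Still, *Discretization in semi-infinite programming: the rate of convergence*, Math. Program., 91 (2001) 53–69.

[18] K. Tanaka and A. A. Toda, *Discretizing distributions with exact moments: error estimate and convergence analysis*, SIAM J. Numer. Anal., 53 (2015) 2158–2177.

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012) 389–434.
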